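# Detection Boundaries of Kernel Coordinate Tests for Fréchet Regression on Spheres, Rotations and Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet marginal coordinate test of Chen, Qiu, Wang and Yu (2026) uses a prespecified kernel and fits no regression for the response. It detects departures of order $n^{-1/2}$ in the kernel's own norm. We ask how far the conditional Fréchet mean must move before a test of this form notices. We consider a two-level factorial design with a fixed number of factors and a response on a sphere or a real or complex projective space. The conditional densities are bounded or Hölder smooth, and their Fréchet functions grow quadratically. In this model we find the detection boundary over all tests that reject for large values of the pairwise statistic, allowing any symmetric kernel chosen without response data. For bounded densities the boundary is $n^{-1/2}$ on spheres, $n^{-1/2}(\log n)^{3/4}$ on projective planes, $n^{-2/5}$ on $SO(3)$, and $n^{-2/N}$ for planar shapes with $N\ge5$ landmarks. A bounded positive definite kernel that does not vary with $n$ loses at least a factor $\log n$ even on spheres. The kernel of Chen et al., with a fixed bandwidth, has boundary $n^{-2/5}$ on $\mathbb S^2$. A kernel built from a pilot Fréchet regression attains the minimax rate $n^{-1/2}$ on all these spaces.

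## 1 Introduction

Fréchet regression describes how a random object changes with Euclidean predictors through its conditional Fréchet mean (Petersen and Müller, 2019). To decide whether one predictor matters, Chen, Qiu, Wang and Yu (2026) test
$$H_{0j}:\ Y\perp\!\!\!\perp X_j\mid X_{-j}.$$
Their Fréchet marginal coordinate test (FMCT) multiplies pairs of predictor residuals by a kernel evaluated at $(Y,X_{-j})$. Its attraction is that nothing has to be fitted on the response side. Their local power theorem gives the boundary $n^{-1/2}$, where $n$ is the labeled sample size and the departure is measured in the norm of the chosen kernel.

That scale changes with the kernel, so it cannot show which kernel is best or what is lost by avoiding the response regression. This paper measures the departure by the displacement of the Fréchet regression function. We show that omitting the response-side fit can cost a power of $n$, whichever kernel is used.

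The closest results concern separation between densities. Kernel tests on compact manifolds go back to Giné (1975a), and their power on manifolds is studied by Cheng and Xie (2024). Balasubramanian, Li and Yuan (2021) and Hagrass, Sriperumbudur and Li (2024) show that a fixed kernel can miss the minimax rate and that spectral regularization recovers it. On projective spaces, we find that no advance tuning recovers the rate. Vayer and Gribonval (2023) limit the extent to which a bounded kernel can control the Wasserstein distance. One of their obstructions is the slow convergence of empirical measures in that distance. Our target is finite-dimensional and can be estimated at the parametric rate.

Inference based on fitted Fréchet means is developed by Bhattacharya and Patrangenaru (2005), Dubey and Müller (2019), and Song, Dubey, Müller and Petersen (2026). Mass near the cut locus can slow the sample mean itself (Eltzner and Huckemann, 2019). Our growth condition excludes that phenomenon, so the losses below are due to the form of the test. We know of no earlier lower bound over all kernels for alternatives separated by their Fréchet means.

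The main idea is that the gradient of the squared distance jumps across the cut locus. A thin oscillation of the density there moves the Fréchet mean, although it is nearly invisible to smooth functions. A test that has estimated the mean knows where to look. A prespecified kernel must cover every possible position of the cut locus, and it accumulates noise from all of them.

We make three contributions, all in the factorial model of Section 2. First, we find the exact boundary of the kernel of Chen et al. on $\mathbb S^2$ at a fixed bandwidth, and the best boundary of a fixed bounded positive definite kernel up to a factor $\log n$. Second, we find the exact boundary over all prespecified kernels. This lower bound needs no positivity, invariance or moment condition. Third, we show that one response-side fit removes the loss.

Section 2 formulates the problem, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

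## 2 Population formulation

This section specifies the response spaces, the effect size and the class of tests.

### 2.1 Response spaces

Let $\mathcal Y$ be a sphere $\mathbb S^D$ with $D\ge1$, or a projective space $\mathbb{RP}^k$ or $\mathbb{CP}^k$ with $k\ge2$. The geodesic distance $d$ is scaled so that the diameter is $\pi$, and $\mu$ is the uniform probability measure. The space $\mathbb{RP}^3$ is the rotation group $SO(3)$, and $\mathbb{CP}^k$ is Kendall's space of planar shapes with $k+2$ landmarks.

Write $D$ for the real dimension of $\mathcal Y$ and $c$ for the codimension of the cut locus $\{y:d(w,y)=\pi\}$. Thus $c=D$, $1$ and $2$ in the three cases. We put $k=1$ for spheres, so that always $D=kc$.

### 2.2 The Fréchet effect of a coordinate

For an integrable function $q$, define $F_q(w)=\int d^2(w,y)q(y)\,\mu(dy)$. Fix $s\ge0$. Let $\|\cdot\|_{C^s}$ be an isometry-invariant Hölder norm, read as the supremum norm when $s=0$. Let $\mathcal Q$ consist of the probability densities $q$ with $\|q\|_{C^s}\le L$ for which some point $m(q)$ satisfies
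$$F_q(w)-F_q\{m(q)\}\ge\beta\, d^2\{w,m(q)\}\qquad\text{for all }w\in\mathcal Y.\tag{1}$$
Then $m(q)$ is the unique Fréchet mean. We fix $L\ge L_0$ and $0<\beta\le\beta_0$. The constants $L_0$ and $\beta_0$ depend only on $\mathcal Y$ and $s$ and are supplied by Lemma 4.

**Assumption 1 (Factorial model).** The number $p$ is fixed and $X$ is uniform on $\{-1,1\}^p$. Write $V=X_j$ and $Z=X_{-j}$. Given $(V,Z)=(\pm1,z)$, the response has a density $q_{\pm,z}\in\mathcal Q$. The labeled sample consists of $n$ independent copies of $(X,Y)$.

This design is favorable to FMCT. The nuisance regression is known to be zero, so $V$ is the exact residual. Every centered transformation of $X_j$ is a multiple of $V$, so the identity transformation is coordinate exhaustive. Further unlabeled predictors or further transformations therefore add nothing.

Define the effect of coordinate $j$ by
$$\delta(P)=\max_z d\{m(q_{+,z}),m(q_{-,z})\}.$$
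The risk of a test $\varphi$ is
$$\mathcal R_n(\varphi,\delta)=\sup_{P\text{ satisfying }H_{0j}}E_P\varphi+\sup_{P:\ \delta(P)\ge\delta}E_P(1-\varphi),$$
where both suprema are over laws satisfying Assumption 1.

**Definition 1.** A sequence of tests *detects* $\delta_n$ if its risk at $\delta_n$ tends to zero. A class of tests has *boundary* $r_n$ if some sequence in the class detects $\delta_n$ whenever $\delta_n/r_n\to\infty$, and none does when $\delta_n/r_n\to0$.

### 2.3 Pairwise tests

Put $\Gamma=(Y,Z)$. For a real, symmetric, measurable kernel $K$, the FMCT statistic is
$$W=\frac1{n-1}\sum_{i\ne l}V_iV_lK_{il},\qquad K_{il}=K(\Gamma_i,\Gamma_l).$$

**Definition 2.** A *pairwise test* is a rejection probability $\varphi(W;\Gamma_1,\ldots,\Gamma_n)\in[0,1]$ that is nondecreasing in $W$. Its kernel is prespecified, but may depend on $n$, $\delta_n$ and the model constants.

The critical value may depend arbitrarily on $\Gamma_1,\ldots,\Gamma_n$. The definition covers the wild bootstrap with Gaussian or Rademacher multipliers $\xi_i$, because the law of $(\xi_iV_i)_{i\le n}$ given the data does not depend on the signs $V_i$.

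In all upper bounds, FMCT uses Rademacher multipliers, a number of replications $B\to\infty$, and a level that tends to zero sufficiently slowly. Its power then also tends to one at each fixed level.

## 3 Detection boundaries

Assumption 1 is in force throughout. We enlarge the class of tests in three steps.

### 3.1 Fixed kernels

The Gaussian product-space kernel of Chen et al. is
$$K\{(y,z),(y',z')\}=\exp[-\{d(y,y')+\|z-z'\|^2\}/\sigma].\tag{2}$$
Their experiments apply it to responses on $\mathbb S^2$. A fixed positive weight on the covariate term does not affect the following result.

**Theorem 1.** *Let $\mathcal Y=\mathbb S^2$ and fix $\sigma>0$. Pairwise tests with kernel (2) have boundary $n^{-(2+s)/(5+2s)}$, and FMCT attains it. If $\delta_n$ is of smaller order, then every sequence of such tests satisfies $\liminf\mathcal R_n(\varphi_n,\delta_n)\ge1$.*

The last statement means that worst-case power is asymptotically no greater than size. Other kernels admitted by the theory of Chen et al. do better, but none reaches $n^{-1/2}$.

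**Theorem 2.** *Define*
$$\bar r_n=\begin{cases}n^{-1/2}\log n,&k=1,\\ n^{-(c+s)/(D+c+2s)},&k\ge2.\end{cases}$$

*(i) Let $K$ be bounded, measurable and positive definite, with a separable reproducing kernel Hilbert space, and suppose that $K$ does not depend on $n$. If $\delta_n/\bar r_n\to0$, then every sequence of pairwise tests with kernel $K$ satisfies $\liminf\mathcal R_n(\varphi_n,\delta_n)\ge1$.*

*(ii) There is one such kernel, continuous and characteristic, for which FMCT detects every $\delta_n$ with $\delta_n/(\bar r_n\log n)\to\infty$.*

### 3.2 Arbitrary prespecified kernels

The main result allows the kernel to change with $n$ and to be indefinite, discontinuous or nonintegrable.

**Theorem 3.** *The class of all pairwise tests has boundary*
$$r_n=\begin{cases}n^{-1/2},&k=1,\\ n^{-1/2}(\log n)^{3/4},&k=2,\\ n^{-2(c+s)/(D+2c+4s)},&k\ge3.\end{cases}$$
*FMCT attains it with positive definite kernels that depend on the responses only through $d(y,y')$. There is an absolute constant $\alpha_0>0$ such that, if $\delta_n/r_n\to0$, every pairwise test has risk at least $\alpha_0$ for all large $n$.*

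The parametric rate is thus available exactly when $c>D/2$. When $c<D/2$, the loss is polynomial for every finite $s$.

*Remark 1.* The lower bound holds on average over a family of laws that does not depend on the kernel. It therefore also covers random kernels built from external randomness or from an unlabeled predictor sample.

### 3.3 A response-side fit

Split the labeled sample in half. On the first half, compute the sample Fréchet mean in each of the $2^p$ design cells, with an arbitrary value for an empty cell. Let $\hat z$ maximize the distance between the fitted means at $V=1$ and $V=-1$, and call these two means $\hat m_+$ and $\hat m_-$. Define
$$\hat h(y,z)=1(z=\hat z)\,\frac{d^2(y,\hat m_-)-d^2(y,\hat m_+)}{d(\hat m_+,\hat m_-)},$$
with $\hat h=0$ if the means coincide. In a Euclidean space, $\hat h$ would be twice the response residual about the midpoint, projected on the fitted direction of the effect.

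**Theorem 4.** *The class of all tests has boundary $n^{-1/2}$. It is attained by FMCT on the second half of the sample with kernel $\hat h(\gamma)\hat h(\gamma')$.*

Table 1 collects the results for bounded densities.

**Table 1.** Boundaries for $s=0$. The fixed-kernel entries are lower bounds attained within a factor $\log n$. The other entries are exact.

| Response | Fixed kernel (Theorem 2) | Any prespecified kernel | Fitted kernel |
|---|---|---|---|
| Spheres | $n^{-1/2}\log n$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Axes in $\mathbb R^3$; shapes with 4 landmarks | $n^{-1/3}$ | $n^{-1/2}(\log n)^{3/4}$ | $n^{-1/2}$ |
| Rotations of $\mathbb R^3$ | $n^{-1/4}$ | $n^{-2/5}$ | $n^{-1/2}$ |
| Shapes with $N\ge5$ landmarks | $n^{-1/(N-1)}$ | $n^{-2/N}$ | $n^{-1/2}$ |

For example, detecting a displacement $\delta$ of a mean shape with ten landmarks takes of order $\delta^{-5}$ observations in the worst case with the best prespecified kernel. After a pilot fit it takes of order $\delta^{-2}$.

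## 4 Conclusion

These results are consistent with the local power theorem of Chen et al. and show what it delivers on the scale of the regression function. In the factorial model, redesigning the kernel makes FMCT rate optimal on spheres. It cannot do so for axes, rotations, or planar shapes with at least four landmarks.

The hard alternatives have positive density near the cut locus of their mean. The lower bounds make no claim about responses confined to a small ball or about extrinsic means. They also do not cover two-sided use of $W$, higher-order statistics, or kernels selected from the responses, including the median bandwidth. Theorem 4 shows that some restriction on such selection is necessary. The logarithmic gap in Theorem 2 is not closed here.

## Supplementary Material

Constants implied by $\lesssim$ and $\asymp$ may depend on $\mathcal Y,p,s,L,\beta$ and on a fixed kernel. Let $\bar\mu$ be the product of $\mu$ and the law of $Z$. We identify a kernel with its integral operator, and write $\|\cdot\|_2$ and $\|\cdot\|_{\rm op}$ for its $L^2$ and operator norms. Fix an integer $M$ with $2M>D+s+1$.

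### A Geometric preliminaries

We use the following classical facts; see Giné (1975b) for the spectral ones. The isometry group of $\mathcal Y$ acts transitively on unit tangent vectors. The function
$$x=x(w,y)=\cos^2\{d(w,y)/2\}$$
is smooth on $\mathcal Y^2$. For fixed $w$ and $y\sim\mu$, it has the $\mathrm{Beta}(c/2,D/2)$ law, so $\mu(x\le\epsilon^2)\lesssim\epsilon^c$. The direction from $w$ to $y$ is uniform and independent of $x$. On functions of $x$, the Laplacian $\Delta$ acts as
$$\mathcal L=x(1-x)\partial_x^2+\tfrac12\{c-(c+D)x\}\partial_x .$$

The eigenvalues of $-\Delta$ are $\lambda_\ell=\ell\{\ell+(c+D)/2-1\}\ge\ell^2$, with multiplicities $N_\ell\asymp(1+\ell)^{D-1}$. The eigenprojection $\Pi_\ell$ has kernel $N_\ell\phi_\ell(x)$. Here $\phi_\ell$ is the Jacobi polynomial $P_\ell^{(D/2-1,\,c/2-1)}(2x-1)$ divided by its value at $x=1$, and $|\phi_\ell|\le1$. A kernel $\Psi(x)$ acts on the $\ell$th eigenspace as the scalar $\int\Psi\phi_\ell\,d\mu$.

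For $a,b\ge-1/2$, one has $P^{(a,b)}_\ell(1)\asymp\ell^a$ and $|P_\ell^{(a,b)}|\lesssim\ell^b$ on $[-1,0]$ (Szegő, 1975, Theorem 7.32.2). Hence
$$|\phi_\ell(x)|\lesssim\ell^{-(D-c)/2}\qquad(\ell\ge1,\ x\le1/2).\tag{3}$$

Because $x$ is smooth and nonnegative, $|\nabla x|\lesssim x^{1/2}$ on $\mathcal Y^2$. In the chain rule for a derivative of order $a$, a term containing $f^{(b)}$ has at least $2b-a$ factors $\nabla x$. Thus, for $a\ge1$,
$$|\nabla^a f(x)|\lesssim\sum_{b=1}^a|f^{(b)}(x)|\,x^{(b-a/2)_+}.\tag{4}$$

Finally, $\mathcal Y$ has nonnegative curvature. By Toponogov's theorem, along any unit-speed geodesic $w_t$,
$$t\mapsto d^2(w_t,y)-t^2\quad\text{is concave.}\tag{5}$$

### B Upper bounds

#### B.1 Spectral control of the Fréchet mean

For $i\ge0$ and $0<\epsilon\le1$, put $\Pi^{(i)}=\sum_{2^i\le\ell<2^{i+1}}\Pi_\ell$ and $\omega_i=\exp(-4^i\epsilon^2)$.

**Lemma 1.** *For $q,q'\in\mathcal Q$,*
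$$d\{m(q),m(q')\}\lesssim\epsilon^{c+s}+\sum_{i\ge0}2^{-ic/2}\omega_i\|\Pi^{(i)}(q-q')\|_2 .$$

*Proof.* Let $\nu=q-q'$. Adding the inequalities (1) for $q$ and $q'$ gives
$$2\beta\,d^2\{m(q),m(q')\}\le F_\nu\{m(q')\}-F_\nu\{m(q)\}.$$
It suffices to bound $\partial_vF_\nu(w)$ uniformly over unit tangent vectors $v$ at points $w$. The cut locus is $\mu$-null and $d^2$ is Lipschitz, so this derivative equals $\langle u,\nu\rangle$, where $u(y)=\partial_vd^2(w,y)$.

The function $4\arccos^2\sqrt x$ is smooth on $(0,1]$, and its $b$th derivative is $O(x^{1/2-b})$ for $b\ge1$. By (4), $|\nabla^au|\lesssim x^{-a/2}$. Take a smooth $\chi$ equal to one on $[0,1]$ and to zero on $[2,\infty)$, and put
$$u_t=u\,\{\chi(4^tx)-\chi(4^{t+1}x)\},\qquad t=0,1,\ldots.$$
Then $u=\sum_tu_t$ almost everywhere. The support of $u_t$ has measure $O(2^{-ct})$, and $\|u_t\|_\infty\lesssim1$ and $\|\Delta^Mu_t\|_\infty\lesssim4^{Mt}$. Consequently,
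$$\|\Pi^{(i)}u\|_2\lesssim\sum_t2^{-ct/2}\min\{1,4^{M(t-i)}\}\lesssim2^{-ic/2}.\tag{6}$$

Let $R=(I-e^{\epsilon^2\Delta})^M$. The heat semigroup contracts $L^1$ and $L^\infty$, and $I-e^{\epsilon^2\Delta}=-\int_0^{\epsilon^2}e^{t\Delta}\Delta\,dt$. In either norm, therefore, $\|Rh\|\lesssim\min(\|h\|,\epsilon^{2M}\|\Delta^Mh\|)$. This gives
$$\|Ru\|_1\lesssim\sum_t2^{-ct}\min\{1,(2^t\epsilon)^{2M}\}\lesssim\epsilon^c .$$
Mollification in charts, using a kernel with enough vanishing moments, writes $\nu=\nu_1+\nu_2$ with $\|\nu_1\|_\infty\lesssim\epsilon^s$ and $\|\nu_2\|_{C^{2M}}\lesssim\epsilon^{s-2M}$. Hence $\|R\nu\|_\infty\lesssim\epsilon^s$.

Now decompose
$$\langle u,\nu\rangle=\langle Ru,R\nu\rangle+\langle(I-R^2)u,\nu\rangle .$$
The first term is $O(\epsilon^{c+s})$. On the range of $\Pi^{(i)}$, the eigenvalues of $I-R^2$ lie in $[0,2M\omega_i]$. Since $\Pi_0\nu=0$, inequality (6) bounds the second term as claimed. ∎

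#### B.2 Power of the bootstrap test

Put $\psi(y,z)=\{q_{+,z}(y)-q_{-,z}(y)\}/2$. The population criterion of FMCT is
$$\Lambda=E(V_1V_2K_{12})=\langle\psi,K\psi\rangle_{L^2(\bar\mu)}.$$

**Lemma 2.** *With Rademacher multipliers, FMCT at level $\alpha$ has size at most $\alpha+1/(B+1)$. If $K$ is positive semidefinite and $\|K\|_2\lesssim1$, its expected p-value is $O\{1/(n\Lambda)\}$.*

*Proof.* Under the null, $W$ and its $B$ bootstrap copies are i.i.d. given $\Gamma_1,\ldots,\Gamma_n$. This proves the size bound.

In general $EW=n\Lambda$. The density of $\Gamma$ is bounded, so the variance formula for U-statistics gives
$$\operatorname{Var}W\lesssim n\|K\psi\|_2^2+\|K\|_2^2\le n\|K\|_{\rm op}\Lambda+\|K\|_2^2\lesssim n\Lambda+1 .$$
A bootstrap copy satisfies $EW^{*2}\lesssim1$. The expected p-value is
$$P(W^*\ge W)\le P(W\le n\Lambda/2)+P(W^*\ge n\Lambda/2).$$
Chebyshev's inequality proves the claim when $n\Lambda\ge1$, and otherwise the claim is trivial. ∎

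Consider kernels of the form
$$K=e^{-\|z-z'\|^2/\sigma}\sum_{\ell\ge0}\kappa_\ell N_\ell\phi_\ell\{x(y,y')\},\tag{7}$$
with $\sigma$ fixed, $\kappa_\ell>0$ and $\sum\kappa_\ell N_\ell<\infty$. The Gaussian Gram matrix on $\{-1,1\}^{p-1}$ is nonsingular, and the eigenfunctions span a dense subspace of $C(\mathcal Y)$. Hence $K$ is continuous, positive definite and characteristic.

If $\kappa_\ell\ge b_i>0$ for $2^i\le\ell<2^{i+1}$, then $\Lambda\gtrsim\sum_z\sum_ib_i\|\Pi^{(i)}\psi(\cdot,z)\|_2^2$. Lemma 1 and the Cauchy–Schwarz inequality yield
$$\delta(P)\lesssim\epsilon^{c+s}+\Theta\Lambda^{1/2},\qquad\Theta^2=\sum_i2^{-ic}\omega_i^2/b_i .$$
By Lemma 2 and Markov's inequality, FMCT therefore detects $\delta_n$ provided that
$$\sum_\ell\kappa_\ell^2N_\ell\lesssim1\qquad\text{and}\qquad\frac{\delta_n}{\epsilon^{c+s}+\Theta n^{-1/2}}\to\infty.\tag{8}$$

#### B.3 Proofs of the upper bounds

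*Theorem 1.* Kernel (2) has coefficients $\kappa_\ell=\frac12\int_0^\pi e^{-r/\sigma}g_\ell(r)\,dr$, where $g_\ell(r)=P_\ell(\cos r)\sin r$ and $P_\ell$ is the Legendre polynomial. They obey a recursion known in the study of spherical random fields (see Lantuéjoul, Freulon and Renard, 2019), which we verify. Legendre's equation and the derivative recurrences give
$$g_\ell''+\ell^2g_\ell=-P'_{\ell+1}(\cos r)\sin r=g_{\ell+2}''+(\ell+3)^2g_{\ell+2}.$$
The difference $g_{\ell+2}-g_\ell$ and its derivative vanish at $0$ and $\pi$. Integrating by parts twice,
$$\kappa_{\ell+2}=\frac{\sigma^{-2}+\ell^2}{\sigma^{-2}+(\ell+3)^2}\,\kappa_\ell .$$
Both $\kappa_0$ and $\kappa_1$ are positive, and the ratio is $1-6/\ell+O(\ell^{-2})$. Thus $\kappa_\ell\asymp(1+\ell)^{-3}$, and $\Theta^2\lesssim\sum_i2^i\omega_i^2\lesssim1/\epsilon$. Apply (8) with $\epsilon=n^{-1/(5+2s)}$.

*Theorem 2(ii).* In (7), take $\kappa_0=1$ and $\kappa_\ell=b_i=2^{-iD}(i+1)^{-2}$ on the $i$th block. Then
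$$\Theta^2=\sum_i2^{i(D-c)}(i+1)^2\omega_i^2 .$$
For $k=1$, the choice $\epsilon=1/n$ gives $\Theta\lesssim(\log n)^{3/2}$. For $k\ge2$, the choice $\epsilon=n^{-1/(D+c+2s)}$ gives $\Theta n^{-1/2}\lesssim\epsilon^{c+s}\log n$. In both cases (8) applies.

*Theorem 3.* Put $h_i=2^{i(D/2-c)}\omega_i^2$ and $H=\sum_ih_i^{2/3}$. Take $\kappa_0=1$ and, on the $i$th block,
$$\kappa_\ell=b_i=2^{-iD/2}h_i^{1/3}H^{-1/2}.$$
Then $\sum_ib_i^22^{iD}=1$ and $\Theta=H^{3/4}$. With $\epsilon=1/n$, we have $H\lesssim1$ for $k=1$ and $H\lesssim\log n$ for $k=2$. For $k\ge3$, we have $\Theta\lesssim\epsilon^{-(D-2c)/4}$, and we take $\epsilon=n^{-2/(D+2c+4s)}$. In each case $\epsilon^{c+s}+\Theta n^{-1/2}\lesssim r_n$, so (8) applies.

*Theorem 4.* With probability tending to one, every cell contains at least a fixed fraction of the pilot sample. Condition on such cell counts, and let $\hat F$ be the empirical Fréchet function of a cell with density $q$. The loss $d^2(w,y)$ is $2\pi$-Lipschitz in the $D$-dimensional parameter $w$. The entropy bound for empirical processes gives
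$$E\sup_{d\{w,m(q)\}\le t}\big|(\hat F-F_q)(w)-(\hat F-F_q)\{m(q)\}\big|\lesssim tn^{-1/2}.$$
Combining this with (1) over dyadic shells shows that the error of the sample mean exceeds $tn^{-1/2}$ with probability $O(1/t)$. This is the argument of van der Vaart (1998, Theorem 5.52 and Corollary 5.53). Hence the largest error $e_n$ over all cells is $O_P(n^{-1/2})$, uniformly over the model.

By (5) and minimality, $F_q(w)-F_q\{m(q)\}\le2d^2\{w,m(q)\}$. Put $\hat\delta=d(\hat m_+,\hat m_-)$, so that $\hat\delta\ge\delta(P)-2e_n$. Using (1) in the cells $(\pm1,\hat z)$ gives, when $\hat\delta>e_n$,
$$E\{V\hat h(\Gamma)\mid\text{pilot}\}\ge2^{1-p}\,\frac{\beta(\hat\delta-e_n)^2-2e_n^2}{\hat\delta}.$$
The left side squared is $\Lambda$. If $\delta(P)\ge\delta_n$ and $\sqrt n\,\delta_n\to\infty$, then $\Lambda\gtrsim\delta_n^2$ with probability tending to one uniformly. Since $|\hat h|\le2\pi$, Lemma 2 applies conditionally on the pilot sample. ∎

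### C Lower bounds

We average over a family of alternatives, as in minimax testing (Ingster and Suslina, 2003) and in lower bounds for fixed feature maps (Ben-David, Eiron and Simon, 2002). Lafforgue (2008) used decay of the type (3) to obstruct Hilbert space representations in a different setting.

#### C.1 Perturbations at the cut locus

Fix $w_0\in\mathcal Y$ and a unit tangent vector $v$ there. Let
$$q_0(y)=1+\tfrac12\Big\{x(w_0,y)-\int x(w_0,y')\,\mu(dy')\Big\}\in[1/2,3/2].$$
The function $q_0-1$ lies in the eigenspace with $\ell=1$. The kernel $d^2$ acts there as $\int d^2\phi_1\,d\mu$. This scalar is negative because $d^2$ decreases in $x$, while $\phi_1$ increases and has mean zero. Thus, for some $\beta_*>0$,
$$F_{q_0}(w)-F_{q_0}(w_0)=\beta_*\{1-\cos d(w,w_0)\}.\tag{9}$$

**Lemma 3.** *There are $\epsilon_0>0$ and smooth functions $\psi_\epsilon$, $0<\epsilon\le\epsilon_0$, with integral zero such that*

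*(a) $\|\psi_\epsilon\|_{C^s}\lesssim\epsilon^{-c-s}$;*

*(b) $\partial_vF_{\psi_\epsilon}(w_0)\ge\beta_*$;*

*(c) $N_\ell^{-1/2}\|\Pi_\ell\psi_\epsilon\|_2\lesssim\ell^{-(D-c)/2}\min\{\epsilon\ell,(\epsilon\ell)^{-1}\}^{D}$ for $\ell\ge1$.*

*Proof.* Let $f$ be a smooth function on $[0,\infty)$ supported in $[0,1)$, to be chosen below. For $\epsilon^2\le1/2$, define
$$\Psi(x)=\epsilon^{1-c}(\epsilon^2\mathcal L)^M[f(x/\epsilon^2)],\qquad\psi_\epsilon(y)=\partial_v\Psi\{x(w,y)\}\big|_{w=w_0}.$$
The integral of $\Psi\{x(w,\cdot)\}$ does not depend on $w$, so $\int\psi_\epsilon\,d\mu=0$. In the variable $t=x/\epsilon^2$,
$$\epsilon^2\mathcal L=\mathcal L_0-\epsilon^2\{t^2\partial_t^2+\tfrac12(c+D)t\partial_t\},\qquad\mathcal L_0=t\partial_t^2+\tfrac c2\partial_t .$$
Each fixed power of $\epsilon^2\mathcal L$ applied to $f$ is therefore supported in $t\le1$ and has uniformly bounded $t$-derivatives. By (4), $\|\nabla^a\psi_\epsilon\|_\infty\lesssim\epsilon^{-c-a}$ for integers $a\ge0$. Interpolation proves (a).

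For (b), write $r=d(w_0,y)$, so that $dx/dr=-\sqrt{x(1-x)}$. The squared cosine between $v$ and the direction to $y$ has mean $1/D$. Hence, with $\mathrm B$ the beta function,
$$\partial_vF_{\psi_\epsilon}(w_0)=-\frac2D\int r\sqrt{x(1-x)}\,\Psi'(x)\,d\mu\ \longrightarrow\ -\frac{2\pi}{D\,\mathrm B(c/2,D/2)}\int_0^1t^{(c-1)/2}(\mathcal L_0^Mf)'(t)\,dt$$
as $\epsilon\to0$.

We claim that the limit is nonzero for some $f$. With $t=|\xi|^2$ and $\xi\in\mathbb R^c$, the operator $4\mathcal L_0$ is the radial Euclidean Laplacian. The last integral is thus a nonzero multiple of
$$\int_{\mathbb R^c}\nabla|\xi|\cdot\nabla\Delta_\xi^M[f(|\xi|^2)]\,d\xi .$$
Every smooth radial function has the form $f(|\xi|^2)$. If the integral vanished for every $f$, averaging test functions over $O(c)$ would show that $\Delta_\xi^{M+1}|\xi|=0$ as a distribution on the unit ball. Elliptic regularity would then make $|\xi|$ smooth at the origin, which is false. We may therefore rescale some $f$ so that the limit is $2\beta_*$. This proves (b) for small $\epsilon_0$.

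For (c), put $\hat\Psi_\ell=\int\Psi\phi_\ell\,d\mu$. Self-adjointness gives, for each integer $a\ge0$,
$$\hat\Psi_\ell=\epsilon^{1-c}(-\epsilon^2\lambda_\ell)^{M-a}\int\phi_\ell\,(\epsilon^2\mathcal L)^a[f(x/\epsilon^2)]\,d\mu .$$
Taking $a=0$ and $a=2M$ and using (3),
$$|\hat\Psi_\ell|\lesssim\epsilon\,\ell^{-(D-c)/2}\min\{\epsilon\ell,(\epsilon\ell)^{-1}\}^{2M}.$$
If $(e_b)$ is an orthonormal basis of the $\ell$th eigenspace, then $\Pi_\ell\psi_\epsilon=\hat\Psi_\ell\sum_b\partial_ve_b(w_0)\,e_b$. The sum $\sum_b\{\partial_ve_b(w)\}^2$ is the same for all unit tangent vectors, and averaging shows that it equals $N_\ell\lambda_\ell/D$. The left side of (c) is thus $(\lambda_\ell/D)^{1/2}|\hat\Psi_\ell|$. Since $2M-1\ge D$, (c) follows. ∎

**Lemma 4.** *Let $L_0=\|q_0\|_{C^s}+1$. There is $\beta_0>0$ such that, for every smooth $\psi$ with integral zero and sufficiently small $C^s$ norm, $q_0\pm\psi\in\mathcal Q$ and*
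$$d\{m(q_0+\psi),m(q_0-\psi)\}\ge|\nabla F_\psi(w_0)|/\beta_* .$$

*Proof.* The function $F_\psi$ is smooth, because $F_\psi(gw_0)=\int d^2(w_0,y)\psi(gy)\,d\mu$ for isometries $g$. Put $\eta=\|\psi\|_\infty$ and integrate (5) against the nonnegative functions $\eta\pm\psi$. Since $F_1$ is constant, the Hessian of $F_\psi$ has norm at most $2\eta$. Hence $\|F_\psi\|_{C^2}\lesssim\eta$.

By (9), all minimizers of $F_{q_0}\pm F_\psi$ approach $w_0$ as $\eta\to0$. For small $\eta$, the Hessian is at least $\beta_*/2$ on a fixed convex ball around $w_0$. Outside that ball, the function exceeds its minimum by a fixed positive amount. This gives (1) with a fixed $\beta_0$.

The Hessian of $F_{q_0}$ at $w_0$ is $\beta_*I$. In normal coordinates at $w_0$, the first-order condition therefore gives
$$m(q_0\pm\psi)=\mp\beta_*^{-1}\nabla F_\psi(w_0)+o(|\nabla F_\psi(w_0)|)$$
uniformly as $\eta\to0$. The distance bound follows. ∎

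We use two perturbations:
$$\psi=\delta_n\psi_\epsilon\quad\text{(one scale)},\qquad\psi=\frac{\delta_n}J\sum_{t=1}^J\psi_{2^{-t}\epsilon_0}\quad\text{(many scales)},$$
where $J=\lceil\log_2n/\{4(c+s)\}\rceil$. Their $C^s$ norms are $O(\delta_n\epsilon^{-c-s})$ and $O(\delta_nn^{1/4})$, respectively.

For an isometry $g$, write $q_g=q_0\circ g^{-1}$ and $\psi_g=\psi\circ g^{-1}$. Let $P_g$ have conditional densities $q_{\pm,z}=q_g\pm\psi_g$, and let $P_g^0$ have $q_{\pm,z}=q_g$. Whenever $\|\psi\|_{C^s}\to0$, Lemmas 3 and 4 show that these laws eventually satisfy Assumption 1, with $\delta(P_g)\ge\delta_n$. The law $P_g^0$ satisfies $H_{0j}$.

Under both laws, $\Gamma$ has density $q_g\in[1/2,2]$ with respect to $\bar\mu$. Given $\boldsymbol\Gamma=(\Gamma_1,\ldots,\Gamma_n)$, the signs $V_i$ are independent. Their means are zero under $P_g^0$ and $\theta_i=\psi_g(Y_i)/q_g(Y_i)$ under $P_g$.

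Let $dg$ be Haar probability measure, and define $\rho(y,y')=\int\psi_g(y)\psi_g(y')\,dg$. This kernel is invariant, so it acts as a scalar on each eigenspace. Taking traces identifies that scalar as $\rho_\ell=\|\Pi_\ell\psi\|_2^2/N_\ell$. Thus $\|\rho\|_{\rm op}=\sup_\ell\rho_\ell$ and $\|\rho\|_2^2=\sum_\ell N_\ell\rho_\ell^2$. These norms are unchanged when $\rho$ is viewed as a kernel in $(y,z)$.

For one scale, Lemma 3(c) gives
$$\|\rho\|_{\rm op}\lesssim\delta_n^2\epsilon^{D-c},\qquad\|\rho\|_2\lesssim\delta_n^2\epsilon^{D/2-c}.\tag{10}$$
For many scales, it gives $\rho_\ell\lesssim(\delta_n/J)^2\ell^{c-D}\min(1,2^J/\ell)^{2D}$ after summing a geometric series. Hence
$$\|\rho\|_{\rm op}\lesssim\delta_n^2J^{-2}\quad(k=1),\qquad\|\rho\|_2\lesssim\delta_n^2J^{-3/2}\quad(k=2).\tag{11}$$

#### C.2 A lower bound without moment conditions

A comparison of the mean and variance of $W$ is insufficient for an arbitrary kernel, since rare values may dominate the variance. We instead truncate both rows and entries, in the spirit of Klass and Nowicki (1997), at a scale that the sample actually reaches.

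**Lemma 5.** *There are absolute constants $\eta,\alpha_0>0$ with the following property. If $n\ge2$, $\|\psi\|_\infty\le\eta$ and $n\|\rho\|_2\le\eta^2$, then every pairwise test satisfies*
$$\int\{E_g^0\varphi+E_g(1-\varphi)\}\,dg\ge\alpha_0 .$$

*Proof.* All implied constants in this proof are absolute. Take $\eta\le1/4$, so that $|\theta_i|\le2\eta\le1/2$. Put
$$Q=(n-1)W,\qquad a_i=\sum_{l\ne i}K_{il}\theta_l,\qquad S^2=\sum_{i\ne l}K_{il}^2 .$$
Given $\boldsymbol\Gamma$, the mean and variance of $Q$ under $P_g$ are $\bar Q=\sum_i\theta_ia_i$ and
$$T^2=4\sum_i(1-\theta_i^2)a_i^2+2\sum_{i\ne l}(1-\theta_i^2)(1-\theta_l^2)K_{il}^2\ \ge\ \sum_ia_i^2+S^2.\tag{12}$$

*Step 1: reduction to the conditional mean.* For a polynomial of degree two in independent signs with means in $[-1/2,1/2]$, the fourth moment is at most a constant times the squared second moment (O'Donnell, 2014, Section 9.1). By Hölder's inequality, the positive and negative parts of $Q-\bar Q$ each have conditional mean $\gtrsim T$. The Paley–Zygmund inequality, applied also under the null, gives an absolute $\zeta>0$ such that
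$$P_g(Q\le\bar Q-\zeta T\mid\boldsymbol\Gamma)\ge\zeta,\qquad P_g^0(Q\ge0\mid\boldsymbol\Gamma)\ge\zeta .$$
Let $\mathcal E=\{\bar Q\le\zeta T\}$. On this event, monotonicity shows that the two conditional errors sum to at least
$$\zeta\varphi(0;\boldsymbol\Gamma)+\zeta\{1-\varphi(0;\boldsymbol\Gamma)\}=\zeta .$$
It remains to bound $\int P_g(\mathcal E)\,dg$ from below.

*Step 2: choice of scale.* For $\tau>0$, put $h_\tau=\min(K^2/\tau^2,1)$. Define the cost of a measurable set $A$ as
$$n\bar\mu(A)+n^2\iint_{A^c\times A^c}h_\tau\,d\bar\mu\,d\bar\mu ,$$
and let $H(\tau)$ be the infimum of the costs. The function $H$ is nonincreasing and $\tau^2H(\tau)$ is nondecreasing, so $H$ is continuous. Dominated convergence gives $H(\tau)\to0$ as $\tau\to\infty$.

Let $\mathcal N$ count the indices with $\Gamma_i\in A$, together with the ordered pairs $i\ne l$ with $\Gamma_i,\Gamma_l\notin A$ and $|K_{il}|>\tau$. Then $E_g\mathcal N$ is at most four times the cost of $A$.

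Suppose that $H(\tau)<1/8$ for all $\tau$. Then $P_g(\max_{i\ne l}|K_{il}|\le\tau)\ge1/2$ for all $\tau$, and so $P_g(S=0)\ge1/2$. Since $S=0$ implies $\mathcal E$, the proof is complete in this case.

Otherwise, fix $\tau$ with $H(\tau)=1/8$ and a set $A$ of cost at most $1/4$. Then $E_g\mathcal N\le1$ for every $g$.

*Step 3: the noise reaches this scale.* Let $A_0=\{\gamma:n\int h_\tau(\gamma,\cdot)\,d\bar\mu>1\}$. Its cost is at least $1/8$.

If $n\bar\mu(A_0)\ge1/16$, then with probability $\gtrsim1$ some $i\le n/2$ has $\Gamma_i\in A_0$. Condition on the first $\lfloor n/2\rfloor$ observations and take the first such $i$. The sum $\sum_{l>n/2}h_\tau(\Gamma_i,\Gamma_l)$ has mean at least $1/4$ and variance at most its mean.

If $n\bar\mu(A_0)<1/16$, consider instead
$$\sum_{i\ne l}h_\tau(\Gamma_i,\Gamma_l)\,1(\Gamma_i,\Gamma_l\notin A_0).$$
Its mean is at least $1/128$. Its variance is at most ten times its mean, because $h_\tau\le1$ and $nE_gh_\tau(\gamma,\Gamma)\le2$ for $\gamma\notin A_0$.

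Both sums are at most $S^2/\tau^2$. In either case, the Paley–Zygmund inequality gives an absolute $\zeta_1>0$ with
$$P_g(S\ge\zeta_1\tau)\ge\zeta_1\qquad\text{for every }g.\tag{13}$$

*Step 4: the truncated signal is small.* Let $\tilde K=K\,1_{A^c\times A^c}1(|K|\le\tau)$, so that $n\|\tilde K\|_2\le\tau$. Put $U=\sum_{i\ne l}\tilde K_{il}\theta_i\theta_l$. The variance formula for U-statistics gives
$$E_gU^2\lesssim n^4\langle\psi_g,\tilde K\psi_g\rangle^2+\eta^2n^3\|\tilde K\psi_g\|_2^2+\eta^4n^2\|\tilde K\|_2^2.\tag{14}$$

The family $\psi_g\otimes\psi_g$ has Gram kernel $\langle\psi_g,\psi_{g'}\rangle^2$. This kernel is nonnegative. By invariance, its integral over $g'$ does not depend on $g$, and so equals $\|\rho\|_2^2$. The Schur test bounds its operator norm by the same number. Therefore
$$\int\langle\psi_g,\tilde K\psi_g\rangle^2dg\le\|\rho\|_2^2\|\tilde K\|_2^2 .$$
Also,
$$\int\|\tilde K\psi_g\|_2^2\,dg\le\|\rho\|_{\rm op}\|\tilde K\|_2^2\le\|\rho\|_2\|\tilde K\|_2^2.$$
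Substituting in (14) gives $\int E_gU^2dg\lesssim\eta^4\tau^2$. Hence
$$\int P_g(|U|>\eta\tau)\,dg\lesssim\eta^2.\tag{15}$$

*Step 5: the discarded terms.* Let $\mathcal I=\{i:\Gamma_i\in A\}$. With double sums restricted to $i\ne l$,
$$\bar Q-U=2\sum_{i\in\mathcal I}\theta_ia_i-\sum_{i,l\in\mathcal I}K_{il}\theta_i\theta_l+\sum_{i,l\notin\mathcal I}K_{il}1(|K_{il}|>\tau)\theta_i\theta_l .$$
The three sums have at most $\mathcal N$, $\mathcal N^2$ and $\mathcal N$ nonzero terms. The Cauchy–Schwarz inequality and (12) give $|\bar Q-U|\lesssim\eta\mathcal NT$.

Consider the event
$$\{S\ge\zeta_1\tau,\ |U|\le\eta\tau,\ \mathcal N\le\eta^{-1/2}\}.$$
On it, $|\bar Q|\lesssim\eta^{1/2}T$. By (13), (15) and Markov's inequality, its probability averaged over $g$ is at least $\zeta_1-O(\eta^{1/2})$. For a sufficiently small absolute $\eta$, the event is contained in $\mathcal E$ and its average probability is at least $\zeta_1/2$. ∎

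#### C.3 Complete loss of power for a fixed kernel

**Lemma 6.** *Let $K$ be as in Theorem 2(i). Suppose that $\|\psi\|_\infty\to0$ and $n\Lambda(P_g)\to0$ along a sequence $g=g_n$. Then $E_g\varphi_n-E_g^0\varphi_n\to0$ for every sequence of pairwise tests with kernel $K$.*

*Proof.* The claim is trivial if $K=0$ almost everywhere. Otherwise, Chebyshev's inequality shows that $S^2\ge n^2\|K\|_2^2/8$ with probability tending to one.

Couple the signs under the two laws, independently over $i$, so that $P(V_i\ne V_i^0\mid\Gamma_i)=|\theta_i|/2$. In the reproducing kernel Hilbert space, put $G=n^{-1/2}\sum_iV_iK(\Gamma_i,\cdot)$. Define $G^0$ and $Q^0$ using the null signs. Then
$$E\|G-G^0\|^2\lesssim n\Lambda+\|\psi\|_\infty\to0,\qquad E\|G^0\|^2\lesssim1 .$$
Since $Q-Q^0=n(\|G\|^2-\|G^0\|^2)$, it follows that $Q-Q^0=o_P(S)$.

On the event above, and given $\boldsymbol\Gamma$, the variable $Q^0/(\sqrt2S)$ is a multilinear quadratic form in fair signs with variance one. The influence of sign $i$ is $2\sum_{l\ne i}K_{il}^2/S^2=O(1/n)$. For such forms, replacing the signs by standard Gaussians changes the distribution function uniformly by an amount that vanishes with the largest influence (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1). A Gaussian quadratic form of variance one puts mass $O(t^{1/2})$ on any interval of length $t$ (Carbery and Wright, 2001).

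The conditional Kolmogorov distance between $Q$ and $Q^0$ is therefore at most
$$P(|Q-Q^0|>tS\mid\boldsymbol\Gamma)+O(t^{1/2})+o(1)$$
for each $t>0$, and so tends to zero in probability. A nondecreasing function with values in $[0,1]$ is a mixture of constants and indicators of half-lines. This proves the claim. ∎

#### C.4 Proofs of the lower bounds

In each case, $\delta_n$ is of smaller order than the stated rate. Whenever we use one scale, $\epsilon^{c+s}$ equals that rate. Whenever we use many scales, $\delta_nn^{1/4}\to0$. Thus $\|\psi\|_{C^s}\to0$ in the first three proofs, as required in Section C.1.

*Theorem 1.* Use one scale with $\epsilon=n^{-1/(5+2s)}$. Since $\kappa_\ell\asymp(1+\ell)^{-3}$, Lemma 3(c) gives
$$n\Lambda\lesssim n\delta_n^2\sum_{\ell\ge1}\ell^{-2}\min\{\epsilon\ell,(\epsilon\ell)^{-1}\}^4\lesssim n\delta_n^2\epsilon\to0 .$$
Apply Lemma 6.

*Theorem 2(i).* If $(e_b)$ is an orthonormal basis of the reproducing kernel Hilbert space, then
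$$\int\Lambda(P_g)\,dg=\sum_b\langle e_b,\rho e_b\rangle_{L^2(\bar\mu)}\le\|\rho\|_{\rm op}\int K(\gamma,\gamma)\,\bar\mu(d\gamma).$$
Use many scales for $k=1$, and one scale with $\epsilon=n^{-1/(D+c+2s)}$ for $k\ge2$. By (10) and (11), $n\|\rho\|_{\rm op}\lesssim(\delta_n/\bar r_n)^2\to0$. Choose $g_n$ with $\Lambda(P_{g_n})$ at most its average, and apply Lemma 6.

*Theorem 3.* Use many scales for $k=2$, and one scale with $\epsilon=n^{-2/(D+2c+4s)}$ for $k\ge3$. By (10) and (11), $n\|\rho\|_2\lesssim(\delta_n/r_n)^2\to0$, so Lemma 5 applies. The case $k=1$ follows from the next paragraph.

*Theorem 4.* Take $\psi=\delta_n\psi_{\epsilon_0}$ and any $g$. The $\chi^2$ divergence of $P_g$ from $P_g^0$ is $\int\psi^2/q_0\,d\mu\lesssim\delta_n^2$. If $n\delta_n^2\to0$, the total variation distance between the two sample laws tends to zero. Every test then has risk at least $1-o(1)$. ∎
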